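# Short-Range Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical game, correlated equilibria can have much more entropy than Nash equilibria, and they are easier to compute. We ask how far through the graph correlation must reach to deliver these advantages. For $n$ players and accuracy $\epsilon$, the worst-case answer for both is $\Theta(\log n/\epsilon)$. Correlation of range $\alpha\ln n/\epsilon$ retains a $\Theta(\alpha)$ fraction of the maximum entropy in the worst case. An $\epsilon$-correlated equilibrium of range $O(\log n/\epsilon)$ can be computed in polynomial time, while at a constant factor below this range the problem is PPAD-hard, even if distant players need only be weakly correlated.

## 1 Introduction

A correlated equilibrium [Aumann, 1974] is usually implemented by one arbiter who advises every player. In a graphical game [Kearns et al., 2001] this is a strong requirement. Payoffs involve only neighbors, yet the arbiter may correlate players at opposite ends of the network.

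Ortiz, Schapire, and Kakade [2006] select the correlated equilibrium of maximum entropy, in part because its structure is local. It is a Markov network, so it supports conditional independence statements, and they suggest drawing from it with a Gibbs sampler. They also observe in a footnote that it need not be a Nash equilibrium. Thus maximizing entropy, which ordinarily favors independence, sometimes calls for correlation.

These observations raise a question: *over what distance is the correlation needed?* We say that a distribution has range $r$ if groups of players more than $r$ apart act independently. Range $0$ gives Nash equilibria, and unlimited range gives all correlated equilibria. Since each incentive constraint involves a single neighborhood, one might expect a range independent of the number of players to suffice.

We show that the right scale is $\log n/\epsilon$, in three senses. First, the fraction of the maximum entropy that can be guaranteed grows linearly with the range until this scale is reached. Second, at this scale the problem of finding *any* approximate correlated equilibrium passes from PPAD-hard to polynomial time. The tractability of correlated equilibria therefore depends on correlation between players who never appear in the same payoff function. Third, this is the number of rounds of local communication needed to replace the arbiter.

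The main tool is a transformation of games under which every approximate correlated equilibrium without long-range correlation reveals an approximate Nash equilibrium of the original game. It also shows that equilibria on which the Gibbs sampler mixes rapidly are hard to find.

## 2 Preliminaries

A *graphical game* has $n$ players at the vertices of a graph $G$ with distance $d$. The neighborhood $N_i$ consists of $i$ and its neighbors. The payoff $M_i(\boldsymbol a)\in[0,1]$ depends only on the actions $\boldsymbol a[N_i]$. The game is *polymatrix* if each $M_i$ is a sum of terms involving $i$ and at most one neighbor. In two-action games the actions are $0$ and $1$.

For a distribution $P$ over joint actions, define the *regrets*
$$R_{i,j,j'}(P)=\sum_{\boldsymbol a:\,a_i=j}P(\boldsymbol a)\big(M_i(\boldsymbol a[i:j'])-M_i(\boldsymbol a)\big),$$
where $\boldsymbol a[i:j']$ is $\boldsymbol a$ with $a_i$ replaced by $j'$. We call $P$ an *$\epsilon$-correlated equilibrium ($\epsilon$-CE)* if all regrets are at most $\epsilon$, and a *CE* if this holds with $\epsilon=0$. The *ME $\epsilon$-CE* is the $\epsilon$-CE of largest entropy $H(P)$, measured in nats. A *$\delta$-NE* is a product distribution from which no player gains more than $\delta$ by deviating. It is in particular a $\delta$-CE.

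We use three notions of weak dependence.

- $P$ has *range $r$* if $\boldsymbol a[S]$ and $\boldsymbol a[T]$ are independent whenever $d(S,T)>r$.
- In a two-action game, $P$ has *$(r,\theta)$-decay* if $\operatorname{Cov}(a_i,a_j)\le\theta$ whenever $d(i,j)>r$. Range $r$ implies $(r,\theta)$-decay for every $\theta\ge0$.
- The *relaxation time* of $P$ is the least $\tau$ such that $\operatorname{Var}f\le\tau\sum_i\mathbb E\operatorname{Var}(f\mid\boldsymbol a_{-i})$ for all $f$. This is the inverse spectral gap of the random-scan Gibbs sampler, in units of $n$ updates. Product distributions have $\tau\le1$.

Our algorithm outputs a circuit that samples the equilibrium. Our hardness results allow any output from which each $P(a_i=1)$ can be estimated, to any fixed additive error, in randomized polynomial time. This estimation is the only randomized step of the reductions.

We rely on three published results.

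**Fact 1** [Papadimitriou and Roughgarden, 2008, Jiang and Leyton-Brown, 2015]. *A CE of a graphical game with rational payoffs, listed explicitly with polynomial-size support, can be computed in polynomial time.*

**Fact 2** [Rubinstein, 2018, Deligkas et al., 2024]. *For some rational $\delta_0\in(0,1)$, it is PPAD-hard to find a $\delta_0$-NE of a two-action polymatrix game of maximum degree $3$ with payoffs in $[0,1]$.*

**Fact 3** [see Alon, 2021]. *There is $h_0>0$ such that, for every large even $q$, one can construct in polynomial time a $3$-regular graph on $q$ vertices in which at least $h_0|S|$ edges leave each set $S$ of at most $q/2$ vertices.*

## 3 Related Work

Kakade et al. [2003] show that every CE has the same neighborhood marginals as a local Markov network, and Ortiz et al. [2006] give this network explicitly for the ME $\epsilon$-CE. These results concern conditional independence and do not bound the range. The algorithms of Fact 1 and the empirical play of learning rules [Foster and Vohra, 1999, Hart and Mas-Colell, 2000] produce mixtures whose component is chosen once for the entire network.

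Several refinements of CE are known to be PPAD-hard. One line of work limits the number of product distributions in a mixture [Foster et al., 2023, Chen et al., 2026]. That restriction is incomparable with ours: two components can correlate all the players, while a distribution of range $1$ can require exponentially many. Another line adds a payoff condition for each player, as in constant-expectation equilibria [Anagnostides et al., 2026] and information-value-free equilibria [Anagnostides and Zheng, 2026]. We add no condition within any neighborhood. Yau [2021] relates local to global correlation in order to approximate Nash equilibria on random graphs.

The closest work is that of Hutchcroft et al. [2026], continued by Peretz and Kraizberg [2026]. They study a pure coordination game with local communication in which each action must have probability one half. They show that near-agreement is possible essentially when the graph can be cut into small communities that follow leaders. Our entropy bound uses the same obstruction, that variables which agree along an expander cannot be both random and independent at a distance. Our results concern arbitrary payoffs and impose no marginals. In distributed computing, Feng et al. [2017] use independence at a distance to prove lower bounds for sampling a prescribed Gibbs distribution, and Hirvonen et al. [2021] study the locality of pure Nash equilibria. Our distributed lower bound lets the protocol choose any $\epsilon$-CE.

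The partition in our upper bounds is the random-shift decomposition of Miller et al. [2013], which follows Linial and Saks [1993]. Subdivided expanders are a standard obstruction to such partitions. Representing one variable by a team of players is also a familiar device [e.g., Deligkas et al., 2023]. What is new in our reduction is the coupling between teams, which forces agreement in every approximate CE while preserving the incentives of the original game.

## 4 Results

We state the results here. The constructions are in Section 5 and the proofs are in the Appendix.

**Theorem 1.** *(Short-Range Representation) Let $0<\epsilon\le\alpha\le1$ and $\epsilon_0\ge0$, and let $P$ be an $\epsilon_0$-CE of an $n$-player graphical game. There is an $(\alpha\epsilon_0+\epsilon)$-CE $Q$ of range $32\alpha\ln(2n/\epsilon)/\epsilon$ with $H(Q)\ge\alpha H(P)$. If $\alpha=1$, each neighborhood marginal of $Q$ is within total variation distance $\epsilon$ of that of $P$.*

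The bound does not depend on the degree or on the number of actions. It cannot be improved even when both are constant.

**Theorem 2.** *(Entropy Requires Range) There is a constant $C$ with the following property. For all $0<\alpha\le1$ and $0<\epsilon\le\alpha^2$, and for infinitely many $n$, there is an $n$-player, two-action game of maximum degree $5$ in which*

1. *some CE has entropy at least $(n/4)\ln2$, and*
2. *every $\epsilon$-CE with $(\alpha\ln n/\epsilon,\ \alpha)$-decay has entropy at most $C\alpha n$.*

**Corollary 1.** *(ME $\epsilon$-CE Trade-off) Let $0<\alpha\le1$ and $0<\epsilon\le\alpha^2/64$. In every game with $n\ge4/\epsilon$, some $\epsilon$-CE of range $\alpha\ln n/\epsilon$ has at least $\alpha/128$ times the entropy of the ME $\epsilon$-CE. For infinitely many $n$, there is a game in which none has more than $6C\alpha$ times that entropy.*

The first claim is Theorem 1 applied to the ME $\epsilon$-CE, with $\epsilon/2$ and $\alpha/128$ in place of $\epsilon$ and $\alpha$. The second follows from Theorem 2.

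The same scale governs computation, even when entropy plays no role.

**Theorem 3.** *(Computational Threshold)*

1. *Given a graphical game and $\epsilon\in(0,1)$, one can compute an $\epsilon$-CE of range $O(\log(2n/\epsilon)/\epsilon)$ in time polynomial in the input size and $1/\epsilon$.*
2. *There are constants $c,\epsilon_1>0$ such that, for each fixed rational $\epsilon\in(0,\epsilon_1]$, computing an $\epsilon$-CE with $(c\ln n/\epsilon,\ c)$-decay is PPAD-hard under randomized reductions. This holds for two-action games of degree $O(\epsilon^{-2})$. For polymatrix games of this kind, it holds with $(c\ln n/\sqrt\epsilon,\ c)$-decay.*

An $\epsilon$-NE has range $0$, so the problems in part 2 always have solutions and are no harder than finding an approximate Nash equilibrium.

**Theorem 4.** *(Gibbs Sampling) For each fixed rational $\epsilon\in(0,\epsilon_1]$ and fixed $\gamma\in(0,1)$, computing an $\epsilon$-CE with relaxation time at most $n^{1-\gamma}$ is PPAD-hard under randomized reductions, even in two-action polymatrix games of bounded degree.*

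Theorem 4 applies when the output is a Markov network with positive rational potentials, since the Gibbs sampler then estimates the marginals in polynomial time. So the sampling heuristic of Ortiz et al. [2006] cannot in general be made this fast by efficiently choosing other potentials, unless PPAD has randomized polynomial-time algorithms.

Two questions remain open. We do not know whether the factor $1/\epsilon$ in Theorem 3 is necessary when the degree is independent of $\epsilon$. For polymatrix games we determine the dependence on $n$, but the dependence on $\epsilon$ lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

## 5 Constructing the Equilibria and the Games

### 5.1 Algorithm

Let $P,\epsilon,\alpha$ be as in Theorem 1, and let $\nu$ be an exact Nash equilibrium. Put
$$\beta=\frac{\epsilon}{16\alpha},\qquad R=\left\lfloor\frac{\ln(2n/\epsilon)}{\beta}\right\rfloor .$$
Each vertex $v$ independently does the following.

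1. It draws an integer *head start* $T_v\ge0$ with $\Pr(T_v\ge s)=(1-\beta)^s$.
2. Independently of $T_v$, it becomes *active* with probability $\alpha$.
3. It draws a joint action $\boldsymbol a^v$, from $P$ if it is active and from $\nu$ otherwise.

The *leader* of player $i$ is the vertex $v$ with the highest score $\min(T_v,R)-d(i,v)$, with ties broken by index. Player $i$ plays $a^v_i$ for its leader $v$. We let $Q$ be the resulting distribution. When $\alpha=1$, the Nash equilibrium is never used.

A boundary between two inactive leaders causes no regret, because $\nu$ is a product distribution. This is why the range can shrink in proportion to $\alpha$. The analysis is in Appendix 7.1.

### 5.2 Stretched Expanders

Let $B=B(q,L)$ be the graph of Fact 3 with every edge replaced by a path of $L\ge1$ edges. Its vertex set $W$ satisfies $qL\le|W|\le3qL/2$. We write $u\sim v$ for adjacency in $B$, $d_B$ for distance in $B$, and $\operatorname{avg}_v$ for the average over $W$. For $x\in\mathbb R^W$, let
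$$\bar x=\operatorname{avg}_v x_v,\qquad D(x)=\frac1{|W|}\sum_{uv\in E(B)}|x_u-x_v| .$$

**Lemma 1.** *Let $\kappa=2+6/h_0$.*

1. *Every $x\in\mathbb R^W$ satisfies $\operatorname{avg}_v|x_v-\bar x|\le\kappa L\,D(x)$.*
2. *Let $x\in[0,1]^W$ be random and $\theta\ge0$. If $\operatorname{Cov}(x_u,x_v)\le\theta$ whenever $d_B(u,v)>(L/2)\ln q$, then $\operatorname{Var}\bar x\le\theta+5/\sqrt q$.*

The proof is in Appendix 7.2.

### 5.3 A Game Whose Entropy Needs Long Range

Let $K=\lceil1/\alpha\rceil$ and $L=\lceil4\alpha/\epsilon\rceil$. At each $v\in W$ we place the following players.

- A *core player* has action $a_v$ and payoff $1-\frac13a_v\sum_{u\sim v}(1-a_u)$.
- A *guesser* has action $y_v$. It earns $1$ if $y_v=a_v$ and $0$ otherwise.
- There are $2K-1$ *tree players*, forming a rooted binary tree with $K$ leaves. The root holds a *permit* when $y_v\ne a_v$. Any other tree player holds one when its parent plays $1$. A tree player earns $0$ if it plays $1$ without a permit, and $1$ otherwise.

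There are $n=(2K+1)|W|$ players, and the maximum degree is $5$. The trees can randomize only when the guessers err, and in equilibrium the guessers can err only if the core is random. The core players must nearly all agree, so their randomness must be shared across the graph. Appendix 7.3 turns this into a proof of Theorem 2.

### 5.4 Lifting a Game

Let $\Gamma$ be a two-action graphical game of maximum degree $3$, with players $b=1,\dots,n_0$. For a mixed profile $x\in[0,1]^{n_0}$, let $F_b(x)$ be the expected payoff of action $1$ for player $b$ minus that of action $0$. Then $x$ is a $\delta$-NE exactly when
$$g_{b,z}(x)\equiv(z-x_b)F_b(x)\le\delta\qquad\text{for all $b$ and all $z\in\{0,1\}$.}$$
The function $F_b$ is multilinear, takes values in $[-1,1]$, and does not involve $x_b$. Hence $g_{b,z}$ is $1$-Lipschitz in $x_b$ and $2$-Lipschitz in each of the at most three other coordinates it involves. These constants sum to at most $7$.

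Fix $\delta\in(0,1)$ and set
$$c_\delta=\frac{\delta^2}{10^4\kappa},\qquad \eta=\frac{16\epsilon}{\delta},\qquad k=\lceil\epsilon^{-2}\rceil .$$
We assume $\epsilon\le c_\delta^2$, which gives $\eta\le1/2$. The lift has two versions.

- The *steep* lift uses $\sigma(t)=\max(-1,\min(1,t/\epsilon))$ and $L=\lfloor c_\delta/\epsilon\rfloor$.
- The *linear* lift uses $\sigma(t)=t$ and $L=\lfloor c_\delta/\sqrt\epsilon\rfloor$.

For each player $b$ of $\Gamma$ and each vertex $v$ of $B(q,L)$, the lifted game has a *team* $(b,v)$ of $k$ two-action players. Let $x_{b,v}$ be the average action of this team, and let $\boldsymbol x_v=(x_{b,v})_b$. A member $i$ of team $(b,v)$ has payoff $M_i=\frac12+(a_i-\frac12)\Delta_i$, where
$$\Delta_i=\eta F_b(\boldsymbol x_v)+\frac16\sum_{u\sim v}\sigma\!\left(x_{b,u}-x_{b,v}+\frac{a_i}{k}\right).\tag{1}$$
The term $a_i/k$ makes $\Delta_i$ independent of $a_i$, so $\Delta_i$ is the advantage of action $1$ over action $0$. Since $|\Delta_i|\le1$, payoffs lie in $[0,1]$.

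Player $i$ is adjacent to its teammates, to the teams $(b,u)$ with $u\sim v$, and to the teams $(b',v)$ with $b'$ adjacent to $b$ in $\Gamma$. The degree is less than $7k$. The distance between members of $(b,v)$ and $(b',v')$ is at least $d_B(v,v')$, and at least the distance from $b$ to $b'$ in $\Gamma$. If $\Gamma$ is polymatrix, then $F_b$ is affine and the linear lift is polymatrix.

The second term of (1) pulls adjacent teams together. It is much stronger than the first, so it might seem able to hold the teams at a profile that is not an equilibrium of $\Gamma$. However, when the regrets are summed over all teams representing $b$, its contribution is nonnegative up to a small error. It therefore cannot offset the regret that comes from $\Gamma$.

**Lemma 2.** *(Collapse to Nash) Let $P$ be an $\epsilon$-CE of either lift. Put $X_b=\operatorname{avg}_v x_{b,v}$ and $p_b=\mathbb E X_b$. If $\operatorname{Var}X_b\le(\delta/28)^2$ for all $b$, then $p$ is a $(\delta/2)$-NE of $\Gamma$.*

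The proof is in Appendix 7.4. Theorems 3 and 4 are proved in Appendix 7.5.

## 6 A Distributed Interpretation

In the message-passing process of Ortiz et al. [2006], all players communicate with one arbiter. Suppose instead that each player has a *local arbiter*, which knows the graph and that player's payoff function and has private random bits. In each round, adjacent arbiters exchange arbitrary messages. After $t$ rounds, each suggests an action to its player. A protocol *succeeds* if the joint distribution of the suggestions is an $\epsilon$-CE for every choice of payoffs. Local computation is unrestricted.

**Theorem 5.** *(Replacing the Arbiter) On every graph, some protocol succeeds in $O(\log(2n/\epsilon)/\epsilon)$ rounds. Conversely, there is $c'>0$ such that, for all sufficiently small $\epsilon$ and infinitely many $n$, some $n$-vertex graph of degree $O(\epsilon^{-2})$ requires more than $c'\ln n/\epsilon$ rounds, even with two actions.*

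The proof is in Appendix 7.6 and uses no complexity assumption.

Any learning rule in which players randomize privately and observe only their neighborhoods is such a protocol. So no such rule can guarantee that its play in round $t$ is an $\epsilon$-CE until $t=\Omega(\log n/\epsilon)$. In contrast, with two actions, the expected empirical play of suitable regret-based rules is an $\epsilon$-CE after $O(\epsilon^{-2})$ rounds, whatever $n$ is [Foster and Vohra, 1999, Hart and Mas-Colell, 2000]. Drawing from the empirical play requires everyone to pick the same random round. Theorem 5 measures the cost of doing without that shared choice.

## 7 Appendix

### 7.1 Proof of Theorem 1

Call the head starts and activity bits together the *layout*. Say that $v$ *splits* $N_i$ if it leads some but not all members of $N_i$.

- *$Q$ has range $2R\le32\alpha\ln(2n/\epsilon)/\epsilon$.*

  Pf. A player's own score is nonnegative, so only vertices within distance $R$ can lead it. Its action is thus a function of the draws within distance $R$. Sets more than $2R$ apart use disjoint draws.

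- *$H(Q)\ge\alpha H(P)$.*

  Pf. Partition the players into clusters according to their leaders. Given the layout, the clusters act independently, and a cluster $S$ with an active leader follows the marginal $P_S$. Activity is independent of the partition, and conditioning cannot increase entropy. Hence $H(Q)\ge\alpha\,\mathbb E\sum_SH(P_S)\ge\alpha H(P)$, by subadditivity.

- *If the untruncated scores $T_v-d(\cdot,v)$ are used, the expected number of vertices that split $N_i$ is at most $8\beta$.*

  Pf. Fix $v$ in the component of $i$, and fix all other head starts. Let $s\ge0$ be the least value of $T_v$ at which $v$ leads a member of $N_i$. Moving between members of $N_i$ changes each score by at most $2$. So $v$ leads all of $N_i$ when $T_v\ge s+4$. Since $\beta\le1/16$,
  $$\Pr(v\text{ splits }N_i)\le\big((1-\beta)^{-4}-1\big)(1-\beta)^{s+4}\le8\beta\Pr(v\text{ leads all of }N_i).$$
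  Average over the other head starts and sum over $v$. The events on the right are disjoint.

- *With probability at least $1-\epsilon$, no active vertex splits $N_i$.*

  Pf. With untruncated scores, the failure probability is at most $8\beta\alpha=\epsilon/2$. Truncation changes some score with probability at most $n(1-\beta)^{R+1}\le\epsilon/2$.

- *$Q$ is an $(\alpha\epsilon_0+\epsilon)$-CE.*

  Pf. Condition on a layout in which no active vertex splits $N_i$. There are two cases. If an active vertex leads all of $N_i$, then $\boldsymbol a[N_i]$ is distributed as under $P$, and the regrets of $i$ are at most $\epsilon_0$. Such layouts have probability at most $\alpha$. Otherwise all leaders of members of $N_i$ are inactive. Since $\nu$ is a product, $\boldsymbol a[N_i]$ is then distributed as under $\nu$, and the regrets are at most $0$. The remaining layouts have probability at most $\epsilon$ and regrets at most $1$.

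When $\alpha=1$ the second case does not occur, which gives the total variation bound. ∎

### 7.2 Proof of Lemma 1

Call the $q$ original vertices *branch vertices*. Assign each $v\in W$ to a nearest branch vertex $w(v)$. Then $d_B(v,w(v))\le L/2$, and each branch vertex is assigned at most $3L$ vertices.

For part 1, let $\mu$ be a median of $x$ on the branch vertices. Apply Fact 3 to the level sets above and below $\mu$, and integrate over the level. With the triangle inequality along each path, this gives
$$\sum_{w\text{ branch}}|x_w-\mu|\le h_0^{-1}|W|D(x).$$
Also, $|x_v-x_{w(v)}|$ is at most the total variation of $x$ along the path containing $v$. Each path has fewer than $L$ interior vertices, so $\sum_v|x_v-x_{w(v)}|\le L|W|D(x)$. Therefore $\operatorname{avg}_v|x_v-\mu|\le(1+3/h_0)L\,D(x)$. Replacing $\mu$ by $\bar x$ at most doubles the left side.

For part 2, let $r=(L/2)\ln q$. If $d_B(u,v)\le r$, then $w(u)$ and $w(v)$ are within distance $r/L+1$ in the original $3$-regular graph. A ball of radius $r$ in $B$ therefore has at most
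$$3L\cdot3\cdot2^{r/L+1}\le18L\sqrt q\le18|W|/\sqrt q$$
vertices. The variance of $\bar x$ is the average of $\operatorname{Cov}(x_u,x_v)$ over all ordered pairs. Pairs within distance $r$ have covariance at most $1/4$, and the others have covariance at most $\theta$. ∎

### 7.3 Proof of Theorem 2

Take the game of Section 5.3, with $q$ large enough that $n\le q^2$ and $5/\sqrt q\le\alpha$.

- *Some CE has entropy at least $(n/4)\ln2$.*

  Pf. Let all core players follow one fair coin, and let the guessers toss independent fair coins. If $y_v=a_v$, the whole tree at $v$ plays $0$. Otherwise its internal nodes play $1$ and its leaves toss independent fair coins. Core and tree players always earn $1$, and each guesser is indifferent given its suggestion. The entropy is at least $(1+K/2)|W|\ln2\ge(n/4)\ln2$.

Now let $P$ be an $\epsilon$-CE with the stated decay. Put $X=\operatorname{avg}_va_v$ and $p=\mathbb EX$.

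- *$2\,\mathbb E[X(1-X)]\le15\kappa\alpha$.*

  Pf. The regret of core player $v$ for switching from $1$ to $0$ is $\frac13\sum_{u\sim v}P(a_v=1,a_u=0)$. Summing over $v$ gives $\mathbb ED\big((a_v)_v\big)\le3\epsilon$. Now use the identity $\operatorname{avg}_v|a_v-X|=2X(1-X)$, Lemma 1(1), and $L\le5\alpha/\epsilon$.

- *$\min(p,1-p)\le(15\kappa+4)\alpha$.*

  Pf. Distances between core players are those of $B$, and $\alpha\ln n/\epsilon\le(L/2)\ln q$. So Lemma 1(2) gives $\operatorname{Var}X\le2\alpha$. Finally,
  $$\min(p,1-p)\le2p(1-p)=2\,\mathbb E[X(1-X)]+2\operatorname{Var}X.$$

- *Let $\omega_v=P(y_v\ne a_v)$ and $\omega=\operatorname{avg}_v\omega_v$. Then $\omega\le(15\kappa+5)\alpha$.*

  Pf. The guesser's constraint gives $P(y_v=1,a_v=0)\le P(y_v=1,a_v=1)+\epsilon$. Hence $\omega_v\le P(a_v=1)+\epsilon$. By symmetry, $\omega_v\le P(a_v=0)+\epsilon$. Averaging gives $\omega\le\min(p,1-p)+\epsilon$.

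- *Given the indicator of its permit, the action of a tree player at $v$ has entropy at most $\omega_v+K\epsilon+2\sqrt\epsilon$.*

  Pf. Each tree player plays $1$ without a permit with probability at most $\epsilon$. By induction from the root, each permit has probability at most $\omega_v+K\epsilon$. For an action $z$ with permit indicator $w$,
  $$H(z\mid w)\le H(zw\mid w)+H(z(1-w))\le P(w=1)+2\sqrt\epsilon,$$
  since a bit with mean $t$ has entropy at most $2\sqrt t$.

Apply the chain rule, revealing first the core players and guessers and then each tree from its root. Using $2|W|\le\alpha n$, $K\epsilon\le2\alpha$ and $\sqrt\epsilon\le\alpha$, we obtain
$$H(P)\le2|W|+n(\omega+K\epsilon+2\sqrt\epsilon)\le(15\kappa+10)\,\alpha n.\qquad∎$$

### 7.4 Proof of Lemma 2

Let $D_b=D\big((x_{b,v})_v\big)$ and
$$S_b=\frac1{|W|}\sum_{uv\in E(B)}(x_{b,u}-x_{b,v})\,\sigma(x_{b,u}-x_{b,v})\ \ge0 .$$

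- *For every $b$ and every $z\in\{0,1\}$,*
  $$\eta\,\mathbb E\operatorname{avg}_v g_{b,z}(\boldsymbol x_v)+\tfrac16\,\mathbb ES_b\le2\epsilon.\tag{2}$$

  Pf. For a member $i$ of team $(b,v)$, the constraint for switching to $z$ reads $\mathbb E[(z-a_i)\Delta_i]\le\epsilon$. Let $\Delta_{b,v}$ be expression (1) with $a_i/k$ removed. Since $\sigma$ is $(1/\epsilon)$-Lipschitz, $|\Delta_i-\Delta_{b,v}|\le1/(2k\epsilon)\le\epsilon$. Averaging over the team gives
  $$\mathbb E[(z-x_{b,v})\Delta_{b,v}]\le2\epsilon.$$
  Now average over $v$. Because $\sigma$ is odd, the two terms belonging to an edge $uv$ combine as
  $$(z-x_{b,v})\sigma(x_{b,u}-x_{b,v})+(z-x_{b,u})\sigma(x_{b,v}-x_{b,u})=(x_{b,u}-x_{b,v})\sigma(x_{b,u}-x_{b,v}).$$

- *$\mathbb ES_b\le7\eta$.*

  Pf. Use (2), $|g_{b,z}|\le1$ and $\epsilon\le\eta/16$.

- *$\mathbb E\operatorname{avg}_v|x_{b,v}-X_b|\le\delta/56$.*

  Pf. The graph $B$ has at most $3|W|/2$ edges. In the steep lift, $t\sigma(t)\ge|t|-\epsilon/4$, so
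  $$\mathbb ED_b\le7\eta+3\epsilon/8\le8\eta=128\epsilon/\delta.$$
  In the linear lift, Cauchy–Schwarz gives
  $$\mathbb ED_b\le\sqrt{\tfrac32\,\mathbb ES_b}\le4\sqrt\eta=16\sqrt{\epsilon/\delta}.$$
  In both cases $\kappa L\,\mathbb ED_b\le128\kappa c_\delta/\delta\le\delta/56$. Apply Lemma 1(1).

- *$g_{b,z}(p)\le\delta/2$ for all $b$ and $z$.*

  Pf. The variance hypothesis gives $\mathbb E|X_b-p_b|\le\delta/28$. Hence $\mathbb E\operatorname{avg}_v|x_{b,v}-p_b|\le3\delta/56$ for every $b$. Dropping the nonnegative term $S_b$ from (2) gives $\mathbb E\operatorname{avg}_vg_{b,z}(\boldsymbol x_v)\le2\epsilon/\eta=\delta/8$. By the Lipschitz bounds on $g_{b,z}$,
  $$g_{b,z}(p)\le\frac\delta8+7\cdot\frac{3\delta}{56}=\frac\delta2.\qquad∎$$

### 7.5 Proofs of Theorems 3 and 4

- *Theorem 3, part 1.*

  Pf. Compute a CE by Fact 1. Round its probabilities to dyadic rationals within total variation distance $\epsilon/4$, which gives an $(\epsilon/2)$-CE. Apply the algorithm of Section 5.1 with $\alpha=1$, taking as its accuracy the power of $1/2$ in $(\epsilon/4,\epsilon/2]$. The joint actions and the truncated head starts can then be sampled exactly by a circuit of polynomial size with fair coins. Theorem 1 gives the accuracy and the range.

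For the hardness results, let $\delta=\delta_0$, $\epsilon_1=c_\delta^2$ and $c=c_\delta/8$. Let $\Gamma$ be an instance of the problem in Fact 2. For fixed $\epsilon$, either lift has bounded degree and $n=n_0k|W|$ players, and it can be written down in time polynomial in $q$ and the size of $\Gamma$.

- *It suffices to verify the variance hypothesis of Lemma 2 for some $q$ polynomial in $n_0$.*

  Pf. Each $p_b$ is an average of single-player marginals. With high probability we can estimate every $p_b$ within $\delta/14$ by a number in $[0,1]$. By Lemma 2 and the Lipschitz bounds, the estimates form a $\delta$-NE of $\Gamma$.

- *Theorem 3, part 2.*

  Pf. Choose an even $q\ge2n_0kL$, large enough for Fact 3 and for $5/\sqrt q\le\frac12(\delta/28)^2$. Then $n\le q^2$. In the steep lift $L\ge c_\delta/(2\epsilon)$, so $c\ln n/\epsilon\le(L/2)\ln q$.

  The covariance of $x_{b,u}$ and $x_{b,v}$ is an average of covariances between players at distance at least $d_B(u,v)$. The assumed decay and Lemma 1(2) therefore give
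  $$\operatorname{Var}X_b\le c+5/\sqrt q\le(\delta/28)^2 .$$
  The linear lift is polymatrix and has $L\ge c_\delta/(2\sqrt\epsilon)$, so the same argument applies to it with distance $c\ln n/\sqrt\epsilon$.

- *Theorem 4.*

  Pf. Use the linear lift with $q\ge(196\,n_0/\delta^2)^{1/\gamma}$. The variable $X_b$ is the average of $n/n_0$ binary actions. The definition of the relaxation time and $n\ge q$ give
  $$\operatorname{Var}X_b\le n^{1-\gamma}\cdot\frac n{n_0}\cdot\frac{n_0^2}{4n^2}=\frac{n_0}{4n^\gamma}\le(\delta/28)^2.\qquad∎$$

### 7.6 Proof of Theorem 5

For the upper bound, take $\alpha=1$ and $R$ as in Section 5.1. In $R$ rounds, each arbiter $v$ collects the payoff functions within distance $R$. It computes a CE of the game on that ball, with all outside players fixed at a default action. It draws $\boldsymbol a^v$ from this CE and draws a head start, and it sends both to distance $R$. Each arbiter then suggests the action chosen by its leader.

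By Appendix 7.1, with probability at least $1-\epsilon$ a single vertex $v$ leads all of $N_i$. Given any such layout, $N_i$ lies in the ball around $v$, so the regrets of $i$ are at most $0$. Thus $2R$ rounds suffice.

For the lower bound, let $\delta=1/4$ and $\epsilon\le c_\delta^2$. For $\zeta\in\{0,1\}$, let $\Gamma_\zeta$ be the following game on a path of $n_0=q$ players. Player $1$ earns $1$ for playing $\zeta$, each player $b>1$ earns $1$ for matching player $b-1$, and all other payoffs are $0$.

- *Every $(1/8)$-NE $p$ of $\Gamma_\zeta$ has $|p_q-\zeta|\le1/4$.*

  Pf. Let $e_b=|p_b-\zeta|$. Then $e_1\le1/8$. Player $b>1$ gains $e_b(1-2e_{b-1})$ by switching to $\zeta$, so $e_{b-1}\le1/4$ implies $e_b\le1/4$.

The steep lifts of $\Gamma_0$ and $\Gamma_1$ have the same graph, and they differ only in the payoffs of the teams $(1,v)$. For large $q$ we have $n\le q^3$. Suppose a protocol succeeds on this graph in $t\le(L/12)\ln n\le(L/4)\ln q$ rounds.

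- *On the lift of $\Gamma_\zeta$, the output satisfies $|p_q-\zeta|\le1/4$.*

  Pf. Each suggestion depends only on the payoffs and random bits within distance $t$. So the output has range $2t\le(L/2)\ln q$, and Lemma 1(2) gives $\operatorname{Var}X_b\le5/\sqrt q$. For large $q$, Lemma 2 shows that $p$ is a $(1/8)$-NE of $\Gamma_\zeta$.

- *The value $p_q$ does not depend on $\zeta$.*

  Pf. The teams $(q,v)$ are at distance at least $q-1$ from every team $(1,u)$, and $q-1>t$ for large $q$.

The last two statements are incompatible. Since $L\ge c_\delta/(2\epsilon)$, the theorem holds with $c'=c_\delta/24$. ∎
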